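# Efficient Exploration in Singular Linear-Quadratic Regulators via Two-Sided Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in linear-quadratic regulators (LQR) whose cost matrix is ill-conditioned or singular. Known $\sqrt T$ regret bounds for general systems grow polynomially with the condition number $\kappa$ of the cost, or with the gain and inverse stability margin of the benchmark controller. We remove this dependence by using the Lagrangian of Abeille and Lazaric (2020) with multipliers of both signs: one sign yields cheap experiments and the other a robust controller. Given a stabilizing controller, the resulting efficient algorithm has expected regret $O((n+d)\sqrt{gT})$, up to a logarithmic factor and an additive term polylogarithmic in $\kappa T$. Here $\sqrt g$ is at most the product of the optimal $H_2$ and $H_\infty$ norms. It follows that *every* positive semidefinite cost can be learned with $\widetilde O(\sqrt T)$ regret against all causal policies of quasi-polynomial energy. Finally, we give problems on which our regret is $O(\sqrt T\log^2T)$, while isotropic exploration with logarithmically many feedback updates has linear regret.

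## 1 Introduction

The cost of a control problem often ignores most of the state and charges little or nothing for the input. Minimum variance control (Åström and Wittenmark, 1973) is the classical example. Near-optimal controllers can then be extreme even when the plant is benign. A plant with $n$ zeros at $-1/2$ attenuates some frequencies by $3^{-n}$ relative to others, and the controller may have to invert it. If a zero lies on the unit circle, the closed-loop poles may have to approach the circle. A learner must discover such controllers without knowing where large inputs are harmless.

**Positive definite costs.** Regret $\widetilde O(\sqrt T)$ has been obtained by optimism (Abbasi-Yadkori and Szepesvári, 2011; Cohen et al., 2019; Abeille and Lazaric, 2020; Bartos et al., 2026) and by certainty equivalence with isotropic noise (Mania et al., 2019; Simchowitz and Foster, 2020). These analyses use coercivity of the cost, or a direct stability assumption, to control the state, so their constants and initial phases deteriorate with $\kappa$. Abeille and Lazaric suggested that confidence-based exploration is intrinsically better than isotropic exploration at adapting to the cost, and gave numerical evidence.

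**Singular costs.** Logarithmic regret is known for minimum variance control of minimum phase plants (Lai and Wei, 1987; Singh et al., 2024). Vignola et al. (2026) allow a singular input penalty. They prove polylogarithmic regret under a positive definite state cost, a rank condition and an identifiability condition, with constants that degrade as these conditions weaken. General convex costs are handled by Plevrakis and Hazan (2020) and Cassel et al. (2022), with bounds polynomial in the gain and inverse stability margin of the benchmark.

In this paper, we prove a regret bound in which $\kappa$ appears only inside logarithms. To our knowledge, it gives the first $\widetilde O(\sqrt T)$ guarantee for arbitrary positive semidefinite costs that places no condition on detectability, ranks, zeros or the stability margin of the benchmark. We also prove that directed exploration is better than isotropic exploration when feedback updates are lazy.

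We build on the extended LQR of Abeille and Lazaric and on several older ideas. Our controller is an $H_\infty$ design (Başar and Bernhard, 1995) with a prescribed degree of stability (Anderson and Moore, 1969). Robust synthesis was used for learning by Dean et al. (2018), with regret $T^{2/3}$, and by Umenberger et al. (2019). Iteratively refined experiments appear in Lee et al. (1993), Plevrakis and Hazan (2020) and Wagenmaker et al. (2021).

## 2 Preliminaries

Let $z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^d$, $p=n+d$ and $\theta_*=(A\ \ B)$. The dynamics is
$$x_{t+1}=\theta_*z_t+\epsilon_{t+1},\qquad x_0=0,\qquad \epsilon_t\sim\mathcal N(0,W)\ \text{i.i.d.}$$
The cost at time $t$ is $|z_t|_C^2$, where $|v|_M^2=\mathrm{Tr}(v^\top Mv)$ for a vector or matrix $v$. For sequences, $\|z\|_M^2=\sum_k|z_k|_M^2$. The matrices $C$ and $W\preceq I$ are known.

**Assumption 1.** An integer $\tau\ge2$ is known such that $\|A^k\|\le\tau e^{-k/\tau}$ for all $k$, $\|B\|\le\tau$, and $\sum_{k<\tau}A^k(W+BB^\top)(A^k)^\top\succeq I/\tau$.

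Stability of $A$ amounts to knowing a stabilizing controller $K_0$: replace $u$ by $u-K_0x$, noting that $C$ may have cross terms. The last condition is automatic in the usual setting $W=I$. The parameter $\tau$ says nothing about the cost or the optimal controller. We set $h=3\tau^2$, so that $\sum_ke^{sk}\|A^k\|\le h$ for all $s\le1/(2\tau)$.

**Assumption 2.** $I/\kappa\preceq C\preceq I$.

We drop the lower bound in Corollary 1. Let $P$ be the stabilizing Riccati solution, $K_*$ the optimal gain and $\Sigma$ its stationary state covariance. The optimal average cost is $J_*=\mathrm{Tr}(PW)$. With $H=C_{uu}+B^\top PB$, the Riccati equation reads
$$|z|_C^2+|\theta_*z|_P^2-|x|_P^2=|u-K_*x|_H^2\qquad\text{for all }z=(x,u).\tag{1}$$
We measure the difficulty of a problem by
$$g=\mathrm{Tr}\big(P(\Sigma-W)P\big).$$
The matrix $P(\Sigma-W)P$ also underlies the lower bounds of Ziemann and Sandberg (2025).

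A *trajectory* of $\theta$ from $x$ is a square-summable sequence with $x_0=x$ and $x_{k+1}=\theta z_k$. The *response* of a gain is its matrix-valued closed-loop trajectory from $W^{1/2}$. We denote the response of $K_*$ by $\Phi_*$, and set $\mathcal E(z)=\sum_k|u_k-K_*x_k|_H^2$.

Summing (1) shows that any trajectory of $\theta_*$ from $x$ has $\|z\|_C^2=|x|_P^2+\mathcal E(z)$. For a trajectory $\Phi$ from $W^{1/2}$, applying this to $\Phi$ and to $\Phi-\Phi_*$ gives
$$\|\Phi-\Phi_*\|_C^2=\mathcal E(\Phi)=\|\Phi\|_C^2-J_*.\tag{2}$$

**The learning problem.** The learner knows the horizon $T\ge2$ but not $\theta_*$. Its regret is $\mathcal R_T=\mathbb E\sum_{t<T}|z_t|_C^2-TJ_*$. It maintains the least-squares estimate
$$V_t=\tau^{-2}I+\sum_{i<t}z_iz_i^\top,\qquad\hat\theta_t=(\hat A_t\ \ \hat B_t)=\Big(\sum_{i<t}x_{i+1}z_i^\top\Big)V_t^{-1}.$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Thm. 1). *For any unit vector $v$, with probability at least $1-\delta$, for all $t$,*
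$$\Big|\sum_{i<t}z_i\epsilon_{i+1}^\top v\Big|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta.$$

Throughout, $c$ is a sufficiently large universal constant, and
$$Z=\kappa T\tau p,\qquad\ell=\log Z,\qquad m=\lceil c^2p\ell\rceil,\qquad U_t=mV_t^{-1}.$$
We will show that, with high probability, the estimates satisfy
$$|(\hat\theta-\theta_*)z|^2\le\tfrac12|z|_U^2\qquad\text{for all }z.\tag{3}$$

## 3 Stability Margins without Coercivity

The optimal closed loop may be arbitrarily slow. Our first lemma shows that it can be made faster at a price that depends on neither $B$ nor $\kappa$.

The *$H_\infty$ norm* of a gain $K$ for $\theta$ is the least $\gamma$ such that $\|z\|_C\le\gamma\|w\|$ whenever $x_0=0$, $u_k=Kx_k$ and $x_{k+1}=\theta z_k+w_k$. We write $z^{[s]}_k=e^{sk}z_k$. This weighting turns solutions of $\theta_*$ into solutions of $e^s\theta_*$.

**Lemma 1.** *For $s\le1/(2\tau)$, let $J_s$ be the optimal average cost of $e^s\theta_*$. The optimal gain of $e^s\theta_*$ has $H_\infty$ norm at most $2h^2$, and $0\le dJ_s/ds\le8nh^4$.*

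Thus, for $0<s\le1/(2\tau)$, some $8nh^4s$-optimal gain has closed-loop spectral radius below $e^{-s}$. Its trajectories may still be very large, but they are short enough to be explored.

The next lemma shows that $g$ can be computed approximately from any near-optimal trajectory. For a stable matrix $F$, let the *costate* $q(F,z)=(q_k)_{k\ge1}$ be the square-summable solution of
$$q_k=[Cz_k]_x+F^\top q_{k+1},$$
where $[\cdot]_x$ selects the first $n$ rows.

**Lemma 2.** *We have $g=\|q(A,\Phi_*)\|^2\le\gamma^2J_*$, where $\gamma$ is the $H_\infty$ norm of any stabilizing gain. In particular, $g\le nh^4$. If $\|F-A\|\le1/(4h)$, then $F$ is stable and every square-summable $z$ satisfies*
$$\|q(F,z)\|^2\le4g+4h^2\|z-\Phi_*\|_C^2,\qquad g\le4\|q(F,z)\|^2+2h^2\|z-\Phi_*\|_C^2.$$

## 4 A Two-Sided Lagrangian Formulation

Abeille and Lazaric add a perturbation control $w$ to the estimated dynamics and relax its confidence constraint. This produces stage costs of the form $|z|_C^2+\mu(|w|^2-|z|_U^2)$, and they optimize over the multipliers $\mu\ge0$ for which a Riccati solution exists. With a nearly singular cost, that range can be extremely small. We therefore use the multipliers on either side of it.

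### 4.1 Negative Multipliers and Robust Control

Let $\mu_1=1200h^2$. Given $\hat\theta,U,\mu,s$, let $X$ be the limit of value iteration, started from zero, for
$$|x|_X^2=\min_u\max_w\Big\{|z|_C^2-\mu\big(|w|^2-74|z|_U^2\big)+|e^s\hat\theta z+w|_X^2\Big\}.\tag{4}$$
This is an $H_\infty$ Riccati equation. Let $u=Kx$ be the minimizer and $\hat\Phi$ the response of $K$ under $\hat\theta$. Define
$$\hat g=\|q(\hat A,\hat\Phi)\|^2,\qquad\Delta=\mathrm{Tr}(XW)-J_*.$$

**Lemma 3.** *Suppose that (3) holds, $U\preceq I/\mu_1$, $\mu\ge\mu_1$ and $0\le s\le1/(24\tau^3)$. Then $X$ exists, $0\preceq X\preceq\mu I/2$, and the following hold.*

1. *Every trajectory $z$ of $e^s\theta_*$ from $x$ satisfies*
$$|x|_X^2\le\|z\|_C^2+150\mu\|z\|_U^2+\frac4\mu\|q(e^sA,z)\|^2.\tag{5}$$
2. *For all $x,w$ and $z=(x,Kx)$,*
$$|z|_C^2+72\mu|z|_U^2+e^{2s}|\theta_*z+w|_X^2\le|x|_X^2+4\mu|w|^2.\tag{6}$$
3. *$\hat g\le4g+8h^2\Delta$ and $g\le4\hat g+4h^2\Delta$.*

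By (6), the excess cost of $K$ on the true system is at most $\Delta$. By (5), $\Delta$ is small when $\mu$ is large and the data cover some near-optimal trajectory.

### 4.2 Large Positive Multipliers and Exploration

Consider sequences $\bar z=(\bar z_0,\dots,\bar z_L)$ with $\bar z_0=\bar z_L=0$. The perturbation needed to realize $\bar z$ in a model $\theta$ is $w_k(\bar z,\theta)=\bar x_{k+1}-\theta\bar z_k$. For $\nu>0$, define the quadratic form
$$\mathcal L(\bar z)=\|\bar z\|_C^2+\nu\big(\|w(\bar z,\hat\theta)\|^2-2\|\bar z\|_U^2\big).$$
We say that the *test passes* if $\mathcal L$ is positive definite. Otherwise there is a sequence with $\mathcal L(\bar z)\le0$ and $\|\bar z\|_U^2=4m$, which we call a *probe*.

**Lemma 4.** *Suppose that (3) holds. If the test passes, every such sequence satisfies*
$$\|\bar z\|_U^2\le\|\bar z\|_C^2/\nu+2\|w(\bar z,\theta_*)\|^2.\tag{7}$$
*If it fails, every probe satisfies $\|\bar z\|_C^2\le8\nu m$ and $\|w(\bar z,\theta_*)\|^2\le18m$.*

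A failed test therefore gives an informative experiment of bounded cost, however large its inputs are. A passed test certifies that every cheap excursion of length $L$ is already covered by the data.

### 4.3 Algorithm and Regret

Episode $j\ge0$ consists of $2m$ blocks of length $L_j$, where
$$L_j=2^j\lceil c^5\tau^5\ell^2\rceil,\qquad N_j=2mL_j,\qquad s_j=c^2\ell/L_j.$$

> **Algorithm ProbeLQ.** In episode $0$, play $u_t\sim\mathcal N(0,I)$. In episode $j\ge1$:
>
> 1. Compute $X_j,K_j,\hat g_j$ from (4) with $\mu_j,s_j$ and the current $\hat\theta,U$. Set $\mu_{j+1}=\max\{\mu_j,\sqrt{\hat g_jN_j}/m\}$.
> 2. At the start of each of the first $m$ blocks, until a test has passed in this episode, run the test with $L=L_j$, $\nu=10^5\mu_{j+1}$ and the current $\hat\theta,U$.
> 3. If the test fails, take a probe $\bar z$ and a uniform random sign $\zeta$. At step $k=0,\dots,L_j-1$ of the block, play $u=K_jx+\zeta(\bar u_k-K_j\bar x_k)$.
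> 4. In all other blocks, play $u=K_jx$.
>
> If a computation is undefined, or a proposed $z_t$ has $|z_t|>Z^c$, abort and play $u=0$ from then on.

The abort rule follows Cassel et al. (2020). Let $\Delta_j=\mathrm{Tr}(X_jW)-J_*$.

**Lemma 5.** *On an event $\mathcal G$ of probability at least $1-e^{-m/200}$, ProbeLQ does not abort, launches at most $m$ probes, and satisfies, in every episode $j\ge1$,*
$$N_j\Delta_j+\mu_{j+1}m^2=O\big(m\sqrt{gN_j}+p^2\tau^9\ell^3\big).$$

The proof is a contraction argument. Running $K_j$ covers its own response. By (2), that response differs from a near-optimal one by an excursion of cost about $\Delta_j$, which the test covers. Inequality (5) then bounds $\Delta_{j+1}$ by $\Delta_j/8$ plus statistical terms. We never need to bound $\|K_j-K_*\|$.

**Theorem 1.** *Under Assumptions 1 and 2, ProbeLQ satisfies*
$$\mathcal R_T=O\Big((n+d)\,\ell\,\sqrt{gT}+(n+d)^2\tau^{10}\ell^4\Big),\qquad\ell=\log\big(\kappa T\tau(n+d)\big),$$
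*where $O(\cdot)$ hides only a universal constant.*

Since $\kappa$ enters only through $\ell$, a singular cost can be regularized by an extremely small amount.

**Corollary 1.** *Under Assumption 1, let $0\preceq C\preceq I$ be arbitrary and $\Gamma\ge1$. Run ProbeLQ with the cost $(C+I/\Gamma)/2$ and $\kappa=2\Gamma$.*

1. *For every causal policy $\pi$, possibly depending on $\theta_*$, with $\mathbb E^\pi\sum_{t<T}|z_t|^2\le\Gamma$,*
$$\mathbb E\sum_{t<T}|z_t|_C^2-\mathbb E^\pi\sum_{t<T}|z_t|_C^2=O\big(\tau^4p\,\ell\sqrt{nT}+p^2\tau^{10}\ell^4\big).$$
2. *Fix the system, and let $J_{\inf}$ be the infimum of the average cost over stabilizing gains, attained or not. With $\Gamma=e^{\log^2T}$, the expected cost is at most $TJ_{\inf}+O(\sqrt T\log^2T)$ as $T\to\infty$.*

For example, consider multivariable ARX plants
$$y_{t+1}=\sum_{i<r}(a_iy_{t-i}+b_iu_{t-i})+\xi_{t+1},\qquad\xi_t\sim\mathcal N(0,I),$$
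with cost $|y_t|^2$. The state $(y_t,\dots,y_{t-r+1},u_{t-1},\dots,u_{t-r+1})$ is controllable from $(\xi,u)$. Hence Assumption 1 holds with a single $\tau$ on any compact set of stable plants. Part 1 then gives a uniform $\widetilde O(\sqrt T)$ guarantee for minimum variance control, whatever the delays and zeros.

## 5 The Limits of Isotropic Exploration

Let $n=d=2$, $A=I/2$, $B=\mathrm{diag}(1,b)$ and $W=I$, with cost $|x|^2+|u|^2/\kappa$. For an integer $M$, let $\kappa=T^{20M+1}$ and $b\in\{T^{-10i}:1\le i\le M\}$. Assumption 1 holds with $\tau=2$.

**Theorem 2.** *If $T$ and $M$ exceed a universal constant, then:*

1. *Every learner has $\max_b\mathcal R_T=\Omega(\min\{T,M\})$.*
2. *Suppose a learner plays $u_t=K_tx_t+\sigma_t\eta_t$, where $\eta_t\sim\mathcal N(0,I)$ is fresh and $K_t$ and $\sigma_t\ge0$ are arbitrary functions of the history. If $K_t$ is piecewise constant with at most $M/4$ pieces, then $\max_b\mathcal R_T=\Omega(T)$.*

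Part 1 shows that some dependence on $\log\kappa$ is necessary. For part 2, take $M=\lceil8\log_2T\rceil$, so that $\log\kappa=O(\log^2T)$. Every method that combines doubling episodes with isotropic noise then has linear regret, however its variance is tuned. This includes the algorithm of Simchowitz and Foster (2020). ProbeLQ also changes its feedback only once per doubling episode, and its regret is $O(\sqrt T\log^2T)$.

## 6 Discussion

**Computational complexity.** Each of the $O(\log T)$ episodes solves one Riccati equation, and computes $\hat g_j$ from one Sylvester and one Lyapunov equation. The form $\mathcal L$ is block tridiagonal, so a Cholesky factorization either passes the test or returns a probe in $O(L_jp^3)$ operations. The tests therefore cost $O(p^3)$ arithmetic operations per time step on average.

**Regret.** For $W=I$, let $\kappa'=J_*/\lambda_{\min}(C)$. The bound of Abeille and Lazaric has leading factor at least $p\sqrt n\,\kappa'^{3/2}\|P\|^2$. Ours is $p\sqrt g$, which is at most $p\sqrt{\kappa'}\|P\|$ and stays bounded as $\kappa'\to\infty$. The algorithm does not need to know $g$, and its regret is polylogarithmic when $g=0$. On well-conditioned systems with $d\asymp n$, Theorem 1 matches the $\Omega(d\sqrt{nT})$ lower bound of Simchowitz and Foster up to logarithms.

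**Limitations.** For well-conditioned systems with $d\ll n$, the upper bound of Simchowitz and Foster has the better dependence on dimension. Our constants and powers of $\tau$ are not optimized, and we do not know whether $\log\kappa$ must multiply $\sqrt T$. Part 2 of Theorem 2 does not cover learners that recompute their feedback at every step.

## A Stability Margins and Costates

We use the following fact twice.

**Fact.** Suppose that $x\in\mathbb R^n$ is a linear function of a finite sequence $w$, and that $|x|_Y^2\le a\|w\|^2$ for some $Y\succeq0$. If the $w_k$ are i.i.d. $\mathcal N(0,W)$, then $\mathbb E|x|_Y^2\le na$.

Indeed, the map $w\mapsto Y^{1/2}x$ has rank at most $n$ and norm at most $\sqrt a$, and $W\preceq I$.

**Proof of Lemma 1.** Let $P_s,K_s,H_s,\Sigma_s$ be the optimal quantities for $e^s\theta_*$. Zero input from $x$ costs at most $h^2|x|^2$, so (1) at $u=0$ gives $|K_sx|_{H_s}^2\le h^2|x|^2$.

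Drive the open loop and the optimal closed loop from zero with the same $w$, obtaining $z^0$ and $z$. Then $\|z^0\|\le h\|w\|$. The difference $z^0-z$ is a trajectory from zero, so summing (1) gives
$$\|z^0-z\|_C=\|K_sx^0\|_{H_s}\le h^2\|w\|.$$
This is a form of the return difference identity of Kalman (1964). It follows that $\|z\|_C\le2h^2\|w\|$.

If $w$ vanishes from time $t$ on, the cost from time $t$ on is $|x_t|_{P_s}^2$. Hence $|x_t|_{P_s}^2\le4h^4\|w\|^2$, and the Fact gives $\mathrm{Tr}(P_s\Sigma_s)\le4nh^4$.

A gain with response $\Phi$ under $\theta_*$ has cost $\sum_ke^{2sk}|\Phi_k|_C^2$ under $e^s\theta_*$. The stabilizing Riccati solution is smooth in $s$, so we may differentiate at the fixed optimal gain. Writing $\Phi^s$ for the optimal response of $e^s\theta_*$,
$$\frac{dJ_s}{ds}=2\sum_kk|\Phi^s_k|_C^2=2\sum_{i\ge1}\sum_{k\ge i}|\Phi^s_k|_C^2=2\mathrm{Tr}\big(P_s(\Sigma_s-W)\big)\in[0,8nh^4].\qquad\blacksquare$$

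**Proof of Lemma 2.** Differentiating (1) at a point with $u=K_*x$ gives
$$Cz+\theta_*^\top P\theta_*z=(Px,0).$$
Let $x_k$ be the state part of $\Phi_{*,k}$. The first block of this identity shows that $q^*=q(A,\Phi_*)$ is given by $q_k^*=Px_k$. Hence $\|q^*\|^2=g$.

For any stabilizing $K$, multiplying the identity by $(I\ \ K^\top)$ gives
$$q^*_k=(I\ \ K^\top)C\Phi_{*,k}+(A+BK)^\top q^*_{k+1}.$$
So $q^*$ is the image of $C^{1/2}\Phi_*$ under the adjoint of the closed-loop map $w\mapsto C^{1/2}z$. This proves $g\le\gamma^2J_*$. Taking $K=0$ and using $J_*\le nh^2$ gives $g\le nh^4$.

A Neumann series gives $\sum_k\|F^k\|\le4h/3$, so $F$ is stable. For $q=q(F,z)$,
$$(q-q^*)_k=[C(z-\Phi_*)_k]_x+(F-A)^\top q_{k+1}+A^\top(q-q^*)_{k+1}.$$
Since $C\preceq I$, we get $\|q-q^*\|\le h\|z-\Phi_*\|_C+\|q\|/4$. Both inequalities follow from the triangle inequality. $\blacksquare$

## B The Two Sides of the Lagrangian

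**Proof of Lemma 3.** Note that $e^{2s}\le2$.

*Existence and part 1.* Suppose the value iterates satisfy $X^{(i)}\preceq\mu I/2$ for $i<r$, so that $X^{(r)}$ is defined. In the $r$-step game, play the inputs of $z$ in open loop and let $w_k$ be the maximizing replies. Call the resulting sequence $y$. Then
$$|x|^2_{X^{(r)}}\le\sum_{k<r}\big(|y_k|_C^2+74\mu|y_k|_U^2-\mu|w_k|^2\big).$$
The sequence $y$ follows $e^s\theta_*$ with perturbation $v_k=w_k+e^s(\hat\theta-\theta_*)y_k$. By (3), $-|w_k|^2\le-|v_k|^2/2+|y_k|_U^2$. Extend $y$ beyond step $r$ using the inputs of $z$ and $v_k=0$. We obtain
$$|x|^2_{X^{(r)}}\le\|y\|_C^2+75\mu\|y\|_U^2-\tfrac\mu2\|v\|^2.$$

Now $y=z+(f,0)$, where $f_0=0$ and $f_{k+1}=e^sAf_k+v_k$. Thus $\|f\|\le h\|v\|$. With $q=q(e^sA,z)$, the cross term is $\langle z,(f,0)\rangle_C=\sum_kq_{k+1}^\top v_k$. Since $h^2\le\mu/8$ and $150h^2\|U\|\le1/8$,
$$|x|^2_{X^{(r)}}\le\|z\|_C^2+150\mu\|z\|_U^2+2\|q\|\|v\|-\tfrac\mu4\|v\|^2.$$
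Maximizing over $\|v\|$ gives (5) for $X^{(r)}$.

Applied to the zero-input trajectory, this bound yields $X^{(r)}\preceq(h^2+\mu/8+4h^4/\mu)I\preceq\mu I/2$, which closes the induction. The iterates increase, so they converge to a solution of (4) satisfying (5).

*Part 2.* For $z=(x,Kx)$ and any $v$, equation (4) gives
$$|z|_C^2+74\mu|z|_U^2+e^{2s}|\hat\theta z+v|_X^2\le|x|_X^2+2\mu|v|^2.\tag{8}$$
Take $v=w-(\hat\theta-\theta_*)z$, for which $|v|^2\le2|w|^2+|z|_U^2$. This proves (6). Since $C\succ0$, inequalities (6) and (8) also show that $K$ stabilizes both $\theta_*$ and $\hat\theta$.

*Part 3.* Summing (6) with $w=0$ along the true closed-loop trajectory $z$ from $x$ gives
$$\|z^{[s]}\|_C^2+72\mu\|z^{[s]}\|_U^2\le|x|_X^2.\tag{9}$$
For the true response $\Phi$ of $K$, (9) and (2) imply
$$\|\Phi-\Phi_*\|_C^2+72\mu\|\Phi\|_U^2\le\Delta.\tag{10}$$
The difference $\Phi-\hat\Phi$ is the estimated closed loop driven from zero by $v=(\theta_*-\hat\theta)\Phi$. By (8), (3) and (10),
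$$\|\Phi-\hat\Phi\|_C^2\le\mu\|\Phi\|_U^2\le\Delta/72.$$
Hence $\|\hat\Phi-\Phi_*\|_C^2\le2\Delta$. Finally, $\|\hat A-A\|^2\le1/(2\mu_1)$, so Lemma 2 applies with $F=\hat A$. $\blacksquare$

**Proof of Lemma 4.** By (3), $\|w(\bar z,\hat\theta)-w(\bar z,\theta_*)\|^2\le\|\bar z\|_U^2/2$. If $\mathcal L(\bar z)\ge0$, then
$$2\|\bar z\|_U^2\le\|\bar z\|_C^2/\nu+2\|w(\bar z,\theta_*)\|^2+\|\bar z\|_U^2,$$
which is (7). A probe satisfies $\|\bar z\|_C^2+\nu\|w(\bar z,\hat\theta)\|^2\le8\nu m$. Therefore $\|w(\bar z,\theta_*)\|\le\sqrt{8m}+\sqrt{2m}=\sqrt{18m}$. $\blacksquare$

## C Contraction and Sequential Stability (Proof of Lemma 5)

Call a quantity *moderate* if it is at most $(cZ)^a$, for an absolute exponent $a$ that does not depend on $c$. Since $Z\ge8$, moderate quantities are below $Z^c$ when $c$ is large. Every episode $j\ge1$ that starts has $N_j\le2T$ and $j\le\log_2(2T)$.

### C.1 High-probability events

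Let $\mathcal G$ be the intersection of the following four events.

**Noise.** All $\epsilon_t$ with $t\le T$, and all inputs drawn in episode $0$, have squared norm at most $m$. A Gaussian tail bound shows that this fails with probability at most $e^{-m/8}$.

**Confidence.** Inequality (3) holds at all times up to an abort. At such times,
$$\log\frac{\det V_t}{\det V_0}\le p\log(1+\tau^2TZ^{2c})\le\frac m{100}.\tag{11}$$
Apply Proposition 1 on a $1/2$-net of the unit sphere, of size $5^n$, with total failure probability $e^{-m/100}$. The regularization bias satisfies $\|\theta_*V_0V_t^{-1/2}\|^2\le2$. Hence
$$\|(\hat\theta_t-\theta_*)V_t^{1/2}\|^2\le8\big(3m/100+2n\log5\big)+4\le m/2,$$
which is (3).

**Coverage.** At the end of every episode $j$ completed without abort,
$$V\succeq\tfrac14(m-1)L_jS_j.\tag{12}$$
Here $S_j$ is the covariance of $z_t$ given the history at time $t-L_j$, when both times lie in the last $m$ blocks of the episode. These blocks contain no probes. By Assumption 1, $S_0\succeq I/\tau$. For $j\ge1$ we have $S_j=\sum_{k<L_j}\Phi_{j,k}\Phi_{j,k}^\top$, where $\Phi_j$ is the true response of $K_j$.

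We prove (12) by a small-ball argument, as in Simchowitz et al. (2018), applied to the process continued without abort. Fix an offset within a block. Let $y_1,\dots,y_{m-1}$ be the values of $z_t$ at this offset in the last $m-1$ blocks, and put
$$D=\sum_iy_iy_i^\top-\tfrac14(m-1)S_j.$$
Any Gaussian variable $\xi$ of unit variance satisfies $\mathbb Ee^{-3\xi^2/2}\le1/2$. By Markov's inequality, for each fixed $v$,
$$\mathbb P(v^\top Dv<0)\le(e^{3/8}/2)^{m-1}\le e^{-(m-1)/4}.$$
If $v^\top Dv\ge0$ on a $\rho$-net of the sphere, then $\lambda_{\min}(D)\ge-2\rho\|D\|$. For $\rho<1/2$ this forces $\|D\|=\lambda_{\max}(D)\le\sum_i|y_i|^2$.

Take $\rho=Z^{-3c}$ and sum over offsets. Without abort, the total loss is at most $2\rho TZ^{2c}\le\tau^{-2}$, which $V_0$ absorbs. Over all episodes, the failure probability is at most $T(3/\rho)^pe^{-(m-1)/4}\le e^{-m/8}$.

**Signs.** In a probed block continued without abort, $z=z^\circ+\zeta\delta$. Here $z^\circ$ is the sequence without the probe, and $\delta$ is the probe's noiseless effect. Call the sign *favorable* if $\zeta\langle z^\circ,\delta\rangle_U\ge0$, where the sum runs over the block and $U$ is taken at its start.

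Each sign is favorable with conditional probability at least $1/2$. The fourth event is that, if $m$ probes are launched, more than $m/4$ of the first $m$ signs are favorable. By Azuma's inequality, it fails with probability at most $e^{-m/8}$.

Altogether, $\mathbb P(\mathcal G^c)\le e^{-m/200}$. We now work on $\mathcal G$, up to a possible abort. By (12), $U\preceq(8\tau/L_0)I\preceq I/\mu_1$ after episode $0$. Lemma 3 therefore applies in every episode, and all computations are defined.

### C.2 Number of probes

The effect of a probe is $\delta=\bar z-r$, where $r$ is the true closed loop of $K_j$ driven from zero by $w(\bar z,\theta_*)$. The matrices $U_t$ decrease with $t$, so (6) and Lemma 4 give $\|r\|_U^2\le\frac4{72}\cdot18m=m$. Over the block, therefore, $\|\delta\|_U\ge2\sqrt m-\sqrt m=\sqrt m$.

A completed probe with a favorable sign thus has $\sum_t|z_t|_{V^{-1}}^2\ge1$, and it at least doubles $\det V$. By (11) and the event on signs, fewer than $m$ probes are completed in the whole run. Hence the test passes in every completed episode. Inequality (7) then remains valid at the end of that episode, because $U$ decreases.

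### C.3 Contraction

Let $\sigma_j=c^2\ell s_j\le1/(2\tau)$ and $\omega_j=8nh^4\sigma_j$. The product $\omega_jN_j$ does not depend on $j$. Set
$$\Lambda=\max\{\omega_jN_j,\ n\mu_1N_1,\ \mu_1m^2\}=O(p^2\tau^9\ell^3),\qquad G_j=m\sqrt{gN_j}+\Lambda.$$
We prove by induction that
$$N_j\Delta_j\le10^{10}G_j,\qquad\mu_{j+1}m^2\le10^5G_j.\tag{13}$$
The first bound holds for $j=1$ because $\Delta_1\le n\mu_1$. The second bound follows from the first and from the preceding bound on $\mu_j$. Indeed, Lemma 3 and $h^2m^2\le G_j/1200$ give
$$m\sqrt{\hat g_jN_j}\le2m\sqrt{gN_j}+3hm\sqrt{N_j\Delta_j}\le10^5G_j.$$
In particular, $\mu_j$ and $\mu_{j+1}$ are moderate.

It remains to bound $\Delta_{j+1}$. Drop the index $j$ from $L,N,s,\sigma,\omega,\Phi$. Write $\mu=\mu_{j+1}$ and $\nu=10^5\mu$, and take $U$ at the end of episode $j$.

**Step 1 (a short comparator).** Let $\Psi$ be the trajectory of $\theta_*$ for which $\Psi^{[\sigma]}$ is the optimal response of $e^\sigma\theta_*$. By Lemma 1 and (2),
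$$\|\Psi^{[\sigma]}\|_C^2\le J_*+\omega,\qquad\|\Psi-\Phi_*\|_C^2\le\omega.$$
Since $s_{j+1}=s/2$, we will apply (5) to $Y=\Psi^{[s/2]}$. The inequality $(a-1)^2\le a^2-1$ for $a\ge1$ gives $\|Y-\Psi\|_C^2\le\|Y\|_C^2-\|\Psi\|_C^2$. Together with (2), this yields $\|Y-\Phi_*\|_C^2\le2\omega$. As $\|e^{s/2}A-A\|\le1/(4h)$, Lemma 2 gives
$$\|q(e^{s/2}A,Y)\|^2\le4g+8h^2\omega.$$

**Step 2 (the comparator is covered).** The matrix $S_j$ has rank at most $n$, so (12) gives
$$\sum_{k<L}|\Phi_k|_U^2=m\,\mathrm{Tr}(V^{-1}S_j)\le8n/L.$$
The difference $\Psi-\Phi$ is a trajectory from zero. By (10), its cost is at most $2(\omega+\Delta_j)$.

Apply (7), column by column, to $\bar z_k=(\Psi-\Phi)_{k-1}$ for $1\le k<L$. The only nonzero true perturbation is the last one, which is minus the state part of $(\Psi-\Phi)_{L-1}$. By (9), Step 1 and $I\preceq\kappa C$, its squared norm is at most a moderate multiple of $e^{-2s(L-1)}\le Z^{-c^2}$. Therefore
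$$\sum_{k\le L-2}|\Psi_k|_U^2\le\frac{17n}L+\frac{4(\omega+\Delta_j)}\nu.$$
In $\|Y\|_U^2=\sum_ke^{sk}|\Psi_k|_U^2$, the indices $k\le1/s\le L-2$ have weight at most $3$. The other indices contribute at most $\kappa e^{1-2\sigma/s}J_\sigma\le n/L$. Hence
$$\|Y\|_U^2\le\frac{52n}L+\frac{12(\omega+\Delta_j)}\nu.$$

**Step 3 (recursion).** Applying (5) to the columns of $Y$ gives
$$\Delta_{j+1}\le\omega+150\mu\Big(\frac{52n}L+\frac{12(\omega+\Delta_j)}\nu\Big)+\frac{16g+32h^2\omega}\mu.$$
We have $g\le4\hat g_j+4h^2\Delta_j$, $\hat g_j\le\mu^2m^2/N$, $n/L\le2m^2/N$ and $\mu\ge1200h^2$. Substituting,
$$\Delta_{j+1}\le\Delta_j/8+2\omega+16000\,\mu m^2/N.$$
Multiplying by $N_{j+1}=2N$ and using (13),
$$N_{j+1}\Delta_{j+1}\le\big(10^{10}/4+4+32000\cdot10^5\big)G_j\le10^{10}G_{j+1}.$$
This completes the induction.

### C.4 Sequential stability

Let $z$ be the true closed-loop trajectory of $K_j$ from $x$. Apply (5) at episode $j+1$ to $z^{[s_{j+1}]}$, and use $\|q\|\le h\|z^{[s_{j+1}]}\|_C$. Since $s_j$ and $U$ decrease while $\mu_j$ increases, (9) gives
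$$X_{j+1}/\mu_{j+1}\preceq3X_j/\mu_j.\tag{14}$$

Let $\beta_j=|x|^2_{X_j}/\mu_j$ for the initial state $x$ of episode $j$. After subtracting the signed probes, the process follows the closed loop of $K_j$, with perturbations of total energy at most $2Tm+36m^2$. By (6) and (14),
$$\beta_{j+1}\le3(\beta_j+8Tm+144m^2).$$
The states of episode $0$ are moderate, and $3^j\le4T^2$, so every $\beta_j$ is moderate. By (6), (13) and Lemma 4, every proposed $|z_t|^2\le\kappa|z_t|_C^2$ is moderate. The algorithm therefore never aborts on $\mathcal G$. $\blacksquare$

## D Regret Bounds

### D.1 Proof of Theorem 1

Taking expectations in (1) gives $\mathcal R_T\le\mathbb E\,\mathcal E$, where $\mathcal E=\sum_{t<T}|u_t-K_*x_t|_H^2$.

**Failure event.** Each term of $\mathcal E$ is at most $(1+2\tau^2h^2)|z_t|^2$. Before an abort $|z_t|\le Z^c$, and afterwards the system runs in stable open loop. Thus $\mathbb E\,\mathcal E^2\le Z^{5c}$. Since $\mathbb P(\mathcal G^c)\le Z^{-c^2/100}$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathcal E\mathbf 1_{\mathcal G^c}]\le1$.

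**Episode 0.** Without abort, $\mathbb E|z_t|^2=O(p\tau^5)$. Summing (1) bounds the contribution of this episode by
$$O\big((N_0+h^2)p\tau^5\big)=O(p^2\tau^{10}\ell^3).$$

**Later episodes.** By linearity, the process in episode $j$ is the sum of three parts. Since $\sqrt{\mathcal E}$ is a seminorm, we may bound them separately on $\mathcal G$.

- The *free part* starts from the episode's initial state. By (9), it contributes at most $\mu_j\beta_j$.
- The *noise part* starts from zero. Given the start of the episode, its expected contribution is at most $N_j\mathcal E(\Phi_j)\le N_j\Delta_j=O(G_j)$.
- The *probe part* is $\bar z-r$, where $\bar z$ now concatenates the signed probes. It extends to a trajectory from zero. By (6) and Lemma 4, it contributes at most
$$\|\bar z-r\|_C^2\le16\nu m^2+144\mu_jm^2=O(G_j).$$

When taking conditional expectations, we replace $\mathcal G$ by the larger event that (6) and (13) hold for episode $j$. That event is determined at the start of the episode.

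It remains to bound $\beta_j$ in expectation. At the end of episode $j$, consider the value of $|x|^2_{X_j}/\mu_j$ for each part. By (6), it is at most $e^{-2s_jN_j}\beta_j$ for the free part and $72m^2$ for the probe part. By (6) and the Fact, its mean is at most $4n$ for the noise part. Using (14),
$$\mathbb E[\beta_{j+1}\mathbf 1_{\mathcal G}]\le9\big(e^{-2s_jN_j}\,\mathbb E[\beta_j\mathbf 1_{\mathcal G}]+4n+72m^2\big).$$
Here $e^{-2s_jN_j}\le Z^{-c^2}$ and $\mathbb E[\beta_1\mathbf 1_{\mathcal G}]=O(p\tau^5)$. Hence $\mathbb E[\beta_j\mathbf 1_{\mathcal G}]=O(m^2)$ for $j\ge2$. By (13), the free part contributes $O(G_j)$ for $j\ge2$, and $O(p\tau^9)$ for $j=1$.

Summing over episodes,
$$\mathcal R_T=O\big(m\sqrt{gT}+\Lambda\log(2T)+p^2\tau^{10}\ell^3\big)=O\big(p\ell\sqrt{gT}+p^2\tau^{10}\ell^4\big).\qquad\blacksquare$$

### D.2 Proof of Corollary 1

We first compare $TJ_*$ with the finite-horizon optimum, for a cost satisfying Assumption 2. Let $P^{(r)}$ be the optimal $r$-step cost matrix, with no terminal cost. The optimal expected cost over $T$ steps is $\sum_{r=1}^{T-1}\mathrm{Tr}(P^{(r)}W)$.

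Follow the optimal $r$-step inputs from $x$, and then play zero. The state at time $r$ satisfies $|x_r|^2\le2\tau^2\kappa|x|^2_{P^{(r)}}$. Weighting this sequence by $e^{-sk}$, with $s=c\ell/r$, gives a trajectory of $e^{-s}\theta_*$. Therefore
$$J_{-s}\le(1+2\tau^2h^2\kappa Z^{-2c})\,\mathrm{Tr}(P^{(r)}W)\le\mathrm{Tr}(P^{(r)}W)+1/T.$$
Lemma 1 gives $J_{-s}\ge J_*-8nh^4c\ell/r$. Summing over $r$, every causal policy has expected cost at least $TJ_*-O(n\tau^8\ell^2)$.

Apply this bound and Theorem 1 to $C'=(C+I/\Gamma)/2$. The learner's $C$-cost is at most twice its $C'$-cost. Twice the expected $C'$-cost of $\pi$ is at most its expected $C$-cost plus one. Part 1 follows from $g\le nh^4$.

For part 2, let $f(\lambda)$ be the optimal average cost for $C+\lambda I$. This function is semialgebraic and decreases to $J_{\inf}$ as $\lambda\downarrow0$. Its Puiseux expansion gives $f(\lambda)\le J_{\inf}+\lambda^a$ for some $a>0$ and all small $\lambda$. Hence $T\big(f(e^{-\log^2T})-J_{\inf}\big)\to0$, and Theorem 1 concludes the proof. $\blacksquare$

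## E Lower Bounds (Proof of Theorem 2)

Since $\kappa b^2\ge T$, the gain that cancels $A$ shows that $TJ_*\le2T+1$. Moreover, $\mathbb E|x_{t+1}|^2=2+\mathbb E|\theta_*z_t|^2$. Hence
$$\mathcal R_T\ge\mathbb E\sum_{t<T-1}|\theta_*z_t|^2-3.$$

Let $\theta_i$ and $\mathbb P_i$ be the model and law for $b_i=T^{-10i}$, and let $\mathbb P_0$ be the law for $b=0$. Put $r=\min\{T-1,\lfloor M/2\rfloor\}$ in part 1, and $r=T-1$ in part 2.

Let $t^\circ$ be the first time at which $|x_{1,t}/2+u_{1,t}|>T$. We say that scale $i$ is *hit* if $b_i|u_{2,t}|\in[T^{-2},T^2]$ for some $t<\min\{r,t^\circ\}$. The corresponding ranges of $|u_{2,t}|$ are separated by factors of $T^6$.

**Step 1 (some scale is often missed).** In part 1, at most $r\le M/2$ scales are hit.

In part 2, let $k_t^\top$ be the second row of $K_t$. Gaussian tail and density bounds show that, outside an event of $\mathbb P_0$-probability $O(1/T)$, the following hold at all times:

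- $|\epsilon_t|\le\sqrt T$ and $|\eta_t|\le\sqrt T$;
- $|k_{t-1}^\top x_t|\ge T^{-2}|k_{t-1}|$;
- if $\sigma_t>T^3$, then $|x_{1,t}/2+u_{1,t}|>T$.

For $t<t^\circ$ we then have $|x_t|\le2T$ and $\sigma_t|\eta_t|\le T^4$. A hit requires $|u_{2,t}|\ge T^8$. So a hit at a time when $K_t=K_{t-1}$ satisfies
$$|u_{2,t}|\in\big[\,|k_t|/(2T^2),\ 4T|k_t|\,\big].$$
This interval meets at most one scale. Counting also its first step, each piece hits at most two scales, so again at most $M/2$ scales are hit.

In both parts, some scale $i$ is therefore missed with $\mathbb P_0$-probability at least $0.4$.

**Step 2 (missing the scale is costly).** Let $t_i$ be the first time at which $b_i|u_{2,t}|\ge T^{-2}$. Put $\bar t=\min\{t_i,t^\circ,r-1\}$ and $D=\sum_{t\le\bar t}|\theta_iz_t|^2$.

Under $\mathbb P_0$, the coordinate $x_2$ is an uncontrolled autoregression. With probability at least $0.9$, it satisfies $\max_t|x_{2,t}|\le T$ and $\sum_{t<r}x_{2,t}^2\ge r/2$. If in addition scale $i$ is missed, one of three cases occurs:

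- If $\bar t=t^\circ$, then $D\ge T^2$.
- If $\bar t=t_i<t^\circ$, then $b_i|u_{2,\bar t}|>T^2$, so $D\ge(T^2-T)^2$.
- Otherwise $t_i\ge r$, and $D\ge\sum_{t<r}(x_{2,t}^2/8-T^{-4})\ge r/17$.

Thus $\mathbb P_0(D\ge r/17)\ge0.3$.

The variable $D$ depends only on the history up to $z_{\bar t}$. On this history, the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_i$ is
$$\tfrac12\,\mathbb E_0\sum_{t<\bar t}(b_iu_{2,t})^2\le T^{-3}.$$
Pinsker's inequality gives $\mathbb P_i(D\ge r/17)\ge1/4$. Hence $\mathcal R_T\ge r/68-3$ for $b=b_i$, which proves both parts. $\blacksquare$
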